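# How far the oracle property of residual-based density estimators extends in smooth contractive autoregressive models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kato (2009) showed that the kernel density estimator computed from autoregressive residuals obeys three limit laws of the oracle estimator computed from the innovations. His results cover every $\sqrt n$-consistent parameter estimator and bandwidths $n^{-\delta}$ with $0<\delta<1/2$. We study how far they extend when the model is smooth, contractive and nondegenerate, and the innovation density is smooth and positive with all moments. For a smooth M-estimator, such as least squares, the total variation distance between the laws of the two density estimators converges to the distance between two explicit bivariate normal laws, whatever the kernel and bandwidth. The limit is positive exactly when the parameter gradient of the autoregression function has nonzero mean. In that case, for centered non-Gaussian innovations, no estimator removes the distance in the local minimax sense. For standard compactly supported kernels, the three limit laws nevertheless hold for the M-estimator for all $0<\delta<1$. Finally, for $\gamma\ge1/2$, the oracle's pointwise normal limit holds for all estimators within $O_p(n^{-\gamma})$ of the M-estimator if and only if $\delta<\gamma$.

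Key words: density estimation; local limit theorem; nonlinear autoregressive model; total variation.
AMS subject classifications: 62G07, 62M10.
Running headline: Limits of the oracle property.

## 1 Introduction

We ask to what extent residuals can stand in for innovations in density estimation. Consider the model

$$X_t=m(\mathbf X_{t-1};\theta)+e_t,\qquad \mathbf X_{t-1}=(X_{t-1},\dots,X_{t-p})^\top, \tag{1.1}$$

where $\theta\in\Theta\subset\mathbb R^q$ is unknown and the $e_t$ are iid with density $f$. We observe $X_{1-p},\dots,X_n$. Given a kernel $K$ and a bandwidth $h=h_n$, put

$$e_t(\vartheta)=X_t-m(\mathbf X_{t-1};\vartheta),\qquad f_n(u,\vartheta)=\frac1{nh}\sum_{t=1}^nK\Big(\frac{e_t(\vartheta)-u}{h}\Big).$$

The oracle estimator is $f_n=f_n(\cdot,\theta)$. An estimator $\hat\theta$ gives the residuals $\hat e_t=e_t(\hat\theta)$ and the feasible estimator $\hat f_n=f_n(\cdot,\hat\theta)$.

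Liebscher (1999) and Müller et al. (2005) bounded $\hat f_n-f_n$ on compact sets and in weighted $L_1$ norms, respectively. Kato (2009) bounded it on the whole line. He deduced that $\hat f_n$ inherits pointwise normality, the exact rate of uniform consistency and the Gumbel limit of Bickel & Rosenblatt (1973). For $h=n^{-\delta}$, all three conclusions require $\delta<1/2$. They suggest two questions. Do *all* statistics of $\hat f_n$ behave like those of $f_n$? And is the exponent $1/2$ a real barrier?

We answer both for smooth contractive models satisfying (A1)–(A4) below. For a smooth M-estimator, Theorem 2.1 gives

$$d_{TV}(\hat f_n,f_n)\to d_{TV}\big\{N(0,I_2),\,N(0,\operatorname{diag}(1-\kappa,\,1+\kappa\beta^2))\big\}. \tag{1.2}$$

Here $\kappa\in[0,1)$ measures the mean of $\partial m/\partial\theta$, and $\beta$ measures the inefficiency of the estimating function. Thus (1.2) is the largest asymptotic error in level that a goodness-of-fit test based on $\hat f_n$ can incur by using iid critical values. Theorem 2.2 gives a lower bound valid for all estimators.

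For the second question, Theorem 2.3 shows that the barrier for pointwise normality is set by the distance of the parameter estimator from the M-estimator, and not by its distance from $\theta$. Kato's exponent is therefore optimal over all $\sqrt n$-consistent estimators, although least squares itself permits every $\delta<1$.

The closest earlier results on the first question concern the residual distribution function; see Boldin (1982), Koul (1996) and Wang et al. (2014). They do not control statistics that resolve individual residuals. Jeganathan (1988) proved total variation convergence for the parameter estimators themselves. Han & Niles-Weed (2024) compared randomly permuted independent variables with iid samples. Residuals fall outside that setting, since the estimating equation ties them together. We know of no earlier result like (1.2).

Our method is to compute the density of the residual vector and average it over all orderings. The first step is related to formulas for densities of M-estimators (Skovgaard, 1990). The second requires a local limit theorem conditional on the order statistics. Its proof uses Hoeffding's (1952) two-permutation criterion, the Fourier method for nonlattice sums (Stone, 1965; Breiman, 1968), coupling in the style of Wu (2005), and the familiar device of swapping disjoint pairs.

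Section 2 states the results, Section 3 gives examples and counterexamples, and Section 4 contains the proofs.

Vectors are columns, and $|\cdot|$ is the Euclidean or operator norm. For random elements, $d_{TV}(Y,Y')=\sup_A|\mathrm P(Y\in A)-\mathrm P(Y'\in A)|$. Density estimators are regarded as elements of $L_1(\mathbb R)$. We write $e=(e_1,\dots,e_n)$ and $\hat e=(\hat e_1,\dots,\hat e_n)$, and $\operatorname{sort}(y)$ is the increasing rearrangement of $y$. A subset of $\mathbb R^n$ is symmetric if it is invariant under permutations of the coordinates.

## 2 Main results

### 2.1 Total variation distance

Let $\mathcal P^j$ be the class of $C^j$ functions whose derivatives of orders $0,\dots,j$ are polynomially bounded. Put $\dot m=\partial m/\partial\vartheta$ and $F_\vartheta(\mathbf x)=(m(\mathbf x;\vartheta),x_1,\dots,x_{p-1})^\top$.

**(A1)** The function $m$ is Borel, and belongs to $\mathcal P^4$ on $\mathbb R^p\times B$ for an open ball $B\subset\Theta$ centered at $\theta$. For some norm on $\mathbb R^p$ and some $r<1$, every $F_\vartheta$, $\vartheta\in B$, is $r$-Lipschitz. The process $\{X_t\}$ is the stationary solution of (1.1).

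**(A2)** The density $f$ is positive, has moments of all orders, and $\log f\in\mathcal P^3$.

**(A3)** The function $\psi\in\mathcal P^2$ satisfies $\mathrm E\psi(e_0)=0$ and $\mathrm E\psi'(e_0)=1$. The estimator $\hat\theta$ is $\sqrt n$-consistent and, with probability tending to one, solves

$$\sum_{t=1}^n\psi(e_t(\vartheta))\,\dot m(\mathbf X_{t-1};\vartheta)=0. \tag{2.1}$$

Let the $p\times q$ matrices $\dot{\mathbf X}_t$ be the stationary solution of

$$\dot{\mathbf X}_t=\partial_{\mathbf x}F_\theta(\mathbf X_{t-1})\dot{\mathbf X}_{t-1}+\partial_\vartheta F_\theta(\mathbf X_{t-1}), \tag{2.2}$$

and set

$$w_t=\dot m(\mathbf X_t;\theta),\qquad \dot w_t=\partial_\vartheta\dot m(\mathbf X_t;\theta)+\partial_{\mathbf x}\dot m(\mathbf X_t;\theta)\dot{\mathbf X}_t.$$

Thus $\dot w_t$ is the derivative of $w_t$ in the parameter with the innovations held fixed.

**(A4)** The matrix $\operatorname{Var}(w_0)$ is nonsingular. The linear span of the support of $(w_0,\dot w_0)$ contains a point $(0,M)$ with $M$ invertible.

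Condition (A2) allows normal and logistic densities and finite normal mixtures. For centered innovations, (A3) covers least squares, with $\psi(u)=u$. Condition (A4) is checked in Section 3; it excludes an intercept. We ask for more regularity than Kato (2009), and his threshold and least absolute deviation examples are not covered. Examples 3.3 and 3.4 show that Theorem 2.1 is false under his conditions alone.

Put $\ell=-f'/f$, $J=\mathrm E\ell^2(e_0)$ and $\sigma^2=\mathrm E\psi^2(e_0)$. Integration by parts gives $\mathrm E\ell(e_0)=0$, $\mathrm E\ell'(e_0)=J$ and $\mathrm E[\psi(e_0)\ell(e_0)]=1$, so $\sigma^2J\ge1$. Define

$$\mu=\mathrm Ew_0,\quad\Sigma=\mathrm E[w_0w_0^\top],\quad\kappa=\mu^\top\Sigma^{-1}\mu\in[0,1),\quad\beta=(\sigma^2J-1)^{1/2}.$$

The functions $\psi_1=\psi/\sigma$ and $\psi_2=(\sigma\ell-\psi_1)/\beta$ are centered and orthonormal in $L_2(f)$. If $\beta=0$, let $\psi_2$ be any $C_c^\infty$ function for which this is true. Put

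$$Z_n=(Z_{n1},Z_{n2})^\top=n^{-1/2}\sum_{t=1}^n(\psi_1(e_t),\psi_2(e_t))^\top.$$

Let $Z\sim N(0,I_2)$ and $\Gamma=\operatorname{diag}(1-\kappa,1+\kappa\beta^2)$. Let $\rho$ be the density of $N(0,\Gamma)$ with respect to $N(0,I_2)$.

**Theorem 2.1.** *Assume (A1)–(A4).*

*(a) For every $c>0$, with $A$ ranging over the symmetric Borel subsets of $\mathbb R^n$,*

$$\limsup_{n\to\infty}\sup_A\big|\mathrm P(\hat e\in A)-\mathrm E[1_A(e)\{\rho(Z_n)\wedge c\}]\big|\le\mathrm E(\rho(Z)-c)_+.$$

*(b) For every probability density $K$ and all bandwidths $h_n>0$, (1.2) holds. The limit is zero if and only if $\mu=0$.*

*(c) Let $N$ be an independent standard normal variable and $s_n=\sigma n^{-1/2}\{\kappa Z_{n1}+\sqrt{\kappa(1-\kappa)}\,N\}$. Then*

$$d_{TV}\{\operatorname{sort}(\hat e),\ \operatorname{sort}(e_1-s_n,\dots,e_n-s_n)\}\to0.$$

The idea is as follows. Equation (2.1) confines the residual vector to a set to which an iid sample assigns probability of order $n^{-q/2}$. On that set the likelihood ratio is of order $n^{q/2}$. For a typical unordered sample, a fraction of order $n^{-q/2}$ of its orderings lies in the set. These factors cancel, and what remains is $\rho(Z_n)$.

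One might hope that a better estimator would remove the distance. Suppose that $\mathrm Ee_0=0$. Let $\mathcal K$ consist of the $k\in C_c^\infty(\mathbb R)$ with $\mathrm Ek(e_0)=\mathrm E[e_0k(e_0)]=0$ and $\mathrm Ek^2(e_0)=1$. Write $d_{TV}^{\tau,b}$ for the distance when $X_1,\dots,X_n$ are generated with parameter $\theta+\tau/\sqrt n$ and innovation density $f(1+bk/\sqrt n)$. The law of $\mathbf X_0$ is kept fixed, and the oracle uses the actual innovations.

**Theorem 2.2.** *Assume (A1), (A2), (A4) and $\mathrm Ee_0=0$, and define $\beta$ with $\psi(u)=u$. Let $\tilde\theta$ be any, possibly randomized, estimator and $\tilde f_n=f_n(\cdot,\tilde\theta)$. For every probability density $K$ and all $h_n>0$,*

$$\sup_{k\in\mathcal K}\ \sup_{\text{finite }\mathcal T\subset\mathbb R^{q+1}}\liminf_{n\to\infty}\max_{(\tau,b)\in \mathcal T}d^{\tau,b}_{TV}(\tilde f_n,f_n)\ge d_{TV}\Big\{N(0,1),N\Big(0,\frac{1+\beta^2}{1+(1-\kappa)\beta^2}\Big)\Big\}.$$

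Here $\beta=0$ exactly when $f$ is normal. The bound is therefore positive unless $\mu=0$ or $f$ is normal. We do not claim that it is attained.

### 2.2 Applications and the bandwidth threshold

From now on $h=n^{-\delta}$ with $0<\delta<1$, and we add a condition on the kernel.

**(A5)** $K$ is a Lipschitz continuous density with compact support.

Under (A2), the first three derivatives of $f$ are integrable, so $f,f',f''$ are bounded. The oracle estimator then satisfies

$$\sqrt{nh}\{f_n(u_0)-\mathrm Ef_n(u_0)\}\xrightarrow{d}N(0,f(u_0)\|K\|_2^2), \tag{2.3}$$

$$\Big(\frac{nh}{2\log h^{-1}}\Big)^{1/2}\|f_n-\mathrm Ef_n\|_\infty\xrightarrow{p}\|K\|_2\|f\|_\infty^{1/2}. \tag{2.4}$$

These follow from Lindeberg's theorem and Theorem 3.3 of Giné & Guillou (2002). For $a<b$, put

$$M_n=\sup_{u\in[a,b]}\frac{\sqrt{nh}\,|f_n(u)-\mathrm Ef_n(u)|}{\|K\|_2\sqrt{f(u)}},\qquad l_n=\Big(2\log\frac{b-a}{h}\Big)^{1/2}.$$

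Theorem 2.1 of Liu & Wu (2010), applied to iid data, gives

$$\mathrm P\Big(l_n(M_n-l_n)-\log\frac{\|K'\|_2}{2\pi\|K\|_2}\le x\Big)\to\exp\{-2\exp(-x)\}. \tag{2.5}$$

Whenever we refer to (2.5), we also assume that $K$ has support $[-A,A]$, is positive in its interior, and is differentiable on it, one-sidedly at the ends. The Epanechnikov kernel qualifies. When another estimator replaces $f_n$ in (2.3)–(2.5), the centering remains $\mathrm Ef_n$.

**Corollary 2.1.** *Under (A1)–(A5), the limits (2.3)–(2.5) hold for $\hat f_n$ for every $0<\delta<1$.*

For these estimators, this doubles the range of exponents in Propositions 2.1–2.3 of Kato (2009). The next theorem shows how much $\hat\theta$ may be perturbed before the gain is lost.

**Theorem 2.3.** *Assume (A1)–(A5), $0<\delta<1$ and $\gamma\ge1/2$. Write $\tilde f_n=f_n(\cdot,\tilde\theta)$.*

*(a) If $\delta<\gamma$ and $\tilde\theta-\hat\theta=O_p(n^{-\gamma})$, then $\sqrt{nh}\|\tilde f_n-\hat f_n\|_\infty=O_p(n^{-c})$ for some $c>0$. Hence (2.3)–(2.5) hold for $\tilde f_n$.*

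*(b) If $\delta\ge\gamma$, then for all $u_0,x\in\mathbb R$ and $\epsilon>0$ there are a constant $C$ and an estimator $\tilde\theta$ such that $|\tilde\theta-\hat\theta|\le Ch\le Cn^{-\gamma}$ and*

$$\liminf_{n\to\infty}\mathrm P\big(\sqrt{nh}\{\tilde f_n(u_0)-\mathrm Ef_n(u_0)\}>x\big)\ge1-\epsilon.$$

*Thus (2.3) holds for all estimators within $O_p(n^{-\gamma})$ of $\hat\theta$ if and only if $\delta<\gamma$.*

**Remark 2.1.** For $\gamma=1/2$, the class consists of all $\sqrt n$-consistent estimators, so the exponent in Kato's Proposition 2.2 cannot be improved. For $\delta>1/2$, the estimator in (b) is asymptotically equivalent to $\hat\theta$. Assuming asymptotic linearity or efficiency therefore does not help. Part (b) concerns (2.3); we do not prove a converse for (2.4) or (2.5).

## 3 Examples

**Example 3.1** (Linear AR model). Consider a causal AR($p$) model without intercept, with centered innovations satisfying (A2). The companion matrix is a contraction in a suitable norm, which gives (A1).

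Let $Y_t$ be the stationary solution of $Y_t-\sum_i\theta_iY_{t-i}=X_t$. Then $w_t=\mathbf X_t$ and $\dot w_t=(Y_{t+1-j-k})_{j,k\le p}$. The vector $(Y_t,\dots,Y_{t-2p+1})$ has full support. Take $Y_{t-p}=1$, set the earlier coordinates to zero, and choose the later ones successively so that $w_t=0$. Then $\dot w_t$ is anti-triangular with unit antidiagonal, so (A4) holds.

Since $\mu=0$, the sorted least squares residuals are asymptotically indistinguishable from a sorted iid sample.

**Example 3.2** (Models of order one). Let $p=1$ and assume (A1)–(A2). Suppose that no $a^\top\dot m(\cdot;\theta)$ with $a\ne0$ is a constant or a multiple of $1-\partial_xm(\cdot;\theta)$. We show that (A4) holds.

If $a^\top\dot X_t$ were a constant $c$, then (2.2) would give $a^\top\dot m=c(1-\partial_xm)$. So the differences $d-d'$ of support points of $\dot X_t$ span $\mathbb R^q$. The vectors $\partial_x\dot m(x;\theta)$ also span $\mathbb R^q$, and $X_t$ has full support given $\dot X_t$. Hence $\operatorname{Var}(w_0)$ is nonsingular. The span in (A4) contains every $(0,\partial_x\dot m(x;\theta)(d-d')^\top)$, and so every $(0,M)$.

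This covers the exponential model $m(x;\theta)=\{\theta_1+\theta_2\exp(-\theta_3x^2)\}x$ with $\theta_2\ne0$, $\theta_3>0$ and $|\theta_1|+|\theta_2|<1$. There the coordinates of $\dot m$ are odd and linearly independent, while $1-\partial_xm$ is even.

It also covers $m(x;\theta)=\theta\cos x$ at $\theta=0$. With $N(0,s^2)$ innovations and least squares, $\beta=0$ and $\kappa=1/\cosh(s^2)$. The limit in (1.2) therefore takes every value in $(0,1)$.

**Example 3.3** (A perturbation of order $1/n$). Take the Gaussian AR(1) model with $\theta=0$, and let $\hat\theta$ be the least squares estimator. Let $\tilde\theta$ be the root of smallest modulus of $\sum_{t=2}^ne_t(\vartheta)e_{t-1}(\vartheta)=0$. This equation reads

$$\sum X_tX_{t-1}-\vartheta\Big\{\sum X_{t-1}^2+O_p(\sqrt n)\Big\}+\vartheta^2O_p(\sqrt n)=0.$$

So the root is real with probability tending to one, and $\tilde\theta-\hat\theta=O_p(1/n)$. Its residual vector lies on a fixed quadric, and the $n!$ permuted copies of this quadric form a null set. Hence $d_{TV}(\tilde f_n,f_n)\to1$, whereas $d_{TV}(\hat f_n,f_n)\to0$.

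**Example 3.4** (Hölder densities). Take the AR(1) model with $\theta=0$, least squares, and $f(u)\propto(1-u^2)_+^\lambda$ with $0<\lambda<1$. Fix $\epsilon>0$. The number of even $t$ with $e_t>1-\epsilon/(2\sqrt n)$ and $e_{t-1}>1/2$ is binomial with mean of order $n^{(1-\lambda)/2}\to\infty$. The same holds with $e_{t-1}<-1/2$.

If both counts are positive and $|\hat\theta|>\epsilon/\sqrt n$, some residual exceeds $1$. Since $\sqrt n\hat\theta\xrightarrow{d}N(0,1)$ and $\epsilon$ is arbitrary, $d_{TV}(\hat f_n,f_n)\to1$, although $\mu=0$.

## 4 Proofs

### 4.1 A conditional local limit theorem

Below, $C$ and $c$ are positive constants, $\mathcal F_t=\sigma(e_s:s\le t)$ and $\mathcal O_n=\sigma(\operatorname{sort}(e))$. The letter $e$ also denotes the whole innovation sequence. For a sequence $b_t$, put $b_t^L=\mathrm E[b_t\mid e_t,\dots,e_{t-L}]$.

We write $Y_n=O_*(a_n)$ if $\|Y_n\|_k=O(a_n)$ for every $k$. Events are *negligible* if their probability is $O(n^{-k})$ for every $k$. If $Y_n=O_*(a_n)$ and $\epsilon>0$, then $\{|Y_n|\ge n^\epsilon a_n\}$ is negligible. For the martingale inequalities and central limit theorem, see Hall & Heyde (1980).

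For $y\in\mathbb R^n$, define $\mathbf x_t=\mathbf x_t(y,\vartheta)$ by

$$\mathbf x_0=\mathbf X_0,\qquad\mathbf x_t=F_\vartheta(\mathbf x_{t-1})+(y_t,0,\dots,0)^\top.$$

**Lemma 4.1.** *After increasing $r<1$, the following hold uniformly in $t$.*

*(a) $\sup_{\vartheta\in B}|\partial_\vartheta^j\mathbf x_t(e,\vartheta)|=O_*(1)$ for $0\le j\le3$.*

*(b) $\partial_\vartheta\{\dot m(\mathbf x_t(e,\vartheta);\vartheta)\}|_{\vartheta=\theta}=\dot w_t+O_*(r^t)$.*

*(c) If $b_t$ is an entry of $w_t$, $\dot w_t$ or $w_tw_t^\top$, then $b_t=O_*(1)$, $b_t-b_t^L=O_*(r^L)$ and $\sum_{t=1}^n(b_t-\mathrm Eb_t)=O_*(\sqrt n)$.*

*Proof.* In the norm of (A1), $|\mathbf x_t|\le r|\mathbf x_{t-1}|+C(1+|e_t|)$. For $j\ge1$, $\partial^j_\vartheta\mathbf x_t$ equals $\partial_{\mathbf x}F_\vartheta(\mathbf x_{t-1})\,\partial_\vartheta^j\mathbf x_{t-1}$ plus a term polynomially bounded in the derivatives of orders $0,\dots,j-1$. Minkowski's inequality and induction on $j$ give (a). The same bounds show that $(\mathbf X_t,\dot{\mathbf X}_t)$ is $\mathcal F_t$-measurable and has all moments.

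Run the recursion for this pair with the same innovations from two starting values having all moments. After $t$ steps the first components differ by $O_*(r^t)$, and hence the second by $O_*((t+1)r^t)$. The starting value $(\mathbf X_0,0)$ gives (b). An independent stationary starting value and Jensen's inequality give the bound on $b_t-b_t^L$.

Finally,

$$b_t-\mathrm Eb_t=\sum_{j\ge0}\{\mathrm E[b_t|\mathcal F_{t-j}]-\mathrm E[b_t|\mathcal F_{t-j-1}]\}.$$

For fixed $j$, the terms are martingale differences in $t$ of size $O_*(r^j)$. Burkholder's inequality completes (c). □

**Definition 4.1.** An array of vectors $\eta_t=\eta^{(n)}(e_t,e_{t-1},\dots)$ is *admissible* if $\mathrm E[\eta_t|\mathcal F_{t-1}]=0$, $\|\eta_t\|_2\le C$ and $\|\eta_t-\eta_t^L\|_2\le Cr^L$, uniformly in $n$ and $L$.

The $\eta_t^L$ are again martingale differences, so

$$\Big\|\sum_{t=1}^n(\eta_t-\eta_t^L)\Big\|_2\le C\sqrt n\,r^L. \tag{4.1}$$

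If $e'$ is obtained from $e$ by a fixed finite permutation of indices $\le s$, comparison with $\eta_t^{t-s-1}$ gives

$$\|\eta_t(e')-\eta_t(e)\|_2\le Cr^{t-s},\qquad t>s. \tag{4.2}$$

The same bound holds for $\eta_t^L$, uniformly in $L$.

Put $g_t=\psi(e_t)w_{t-1}$, $G_n=\sum_{t=1}^ng_t$ and

$$U_n=n^{-1/2}G_n,\quad D_n=n^{-1/2}\sum_{t=1}^n\psi(e_t)\dot w_{t-1},\quad S_n=n^{-1/2}\sum_{t=1}^n\ell(e_t)w_{t-1}.$$

The summands are admissible by Lemma 4.1. Let $\bar T_n=(\bar U_n,\bar D_n,\bar S_n)$ denote the same sums with $w$ and $\dot w$ centered. With $\mathbf b=(1,\beta)^\top$,

$$(U_n,D_n,S_n)=\bar T_n+\big(\sigma Z_{n1}\mu,\ \sigma Z_{n1}\mathrm E\dot w_0,\ \sigma^{-1}(\mathbf b^\top Z_n)\mu\big). \tag{4.3}$$

By the martingale central limit theorem, $(\bar T_n,Z_n)$ converges in law to a centered Gaussian vector $(\bar T,Z)$, with $\bar T$ independent of $Z$. Define $(U,D,S)$ from it by (4.3). Since $\operatorname{Var}\bar U=\sigma^2\operatorname{Var}(w_0)$ is nonsingular, $(U,Z)$ has a positive density $p_{U,Z}$.

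**Lemma 4.2.** *Let $e^\pi$ be obtained by applying an independent uniform permutation $\pi$ to $e_1,\dots,e_n$. Then $(\bar T_n(e),\bar T_n(e^\pi))$ converges in law to two independent copies of $\bar T$. Moreover, for every $\lambda$,*

$$\mathrm E[\exp(i\lambda^\top\bar T_n)\mid\mathcal O_n]\to\mathrm E\exp(i\lambda^\top\bar T)\quad\text{in }L_2.$$

*Proof.* By (4.1), it suffices to prove the first assertion for the truncated summands $\bar\eta_t^L$, with $L$ fixed. Given $\pi$, the $2n$ summands have bounded third moments and a dependency graph of bounded degree. Such a sum, divided by $\sqrt n$, is asymptotically normal whenever its covariance converges (Chen & Shao, 2004, Theorem 2.7).

Both factors of each summand are centered, so $\mathrm E[\bar\eta_t^L\mid e_j]=0$ for every $j$. Hence $\bar\eta_t^L(e)$ and $\bar\eta_s^L(e^\pi)$ are uncorrelated given $\pi$ unless they share at least two innovations. The expected number of such pairs $(t,s)$ is $O(1)$. The cross-covariance thus tends to zero in probability, which proves the first assertion.

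Let $V_n$ be the average of $\exp(i\lambda^\top\bar T_n(e^\pi))$ over $\pi$. By exchangeability,

$$\mathrm E|V_n|^2=\mathrm E\exp\big(i\lambda^\top\{\bar T_n(e^\pi)-\bar T_n(e)\}\big)\to|\mathrm E\exp(i\lambda^\top\bar T)|^2.$$

Also $\mathrm EV_n\to\mathrm E\exp(i\lambda^\top\bar T)$, so $V_n$ converges to this constant in $L_2$. The conditional expectation in the lemma equals $\mathrm E[V_n|\mathcal O_n]$. □

The next lemma is the main estimate. It needs no separate nonlattice assumption.

**Lemma 4.3.** *Let $T_n=n^{-1/2}\sum_{t=1}^n\eta_t$ for an admissible array. For fixed $\lambda$ and $R$, and all large $n$,*

$$\mathrm E\big|\mathrm E[\exp(iu^\top U_n+i\lambda^\top T_n)\mid\mathcal O_n]\big|\le C\exp(-c|u|),\qquad|u|\le R\sqrt n.$$

*Proof.* Let $e'$ be $e$ with $e_1$ and $e_2$ interchanged, and put $\zeta=\sum_{t\ge1}\{g_t(e')-g_t(e)\}$. By (4.2), the series converges in $L_2$ and almost surely.

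*Step 1.* We show that $\mathrm P(s^\top\zeta\ne0)>0$ for $s\ne0$. Otherwise, by stationarity,

$$s^\top\sum_{t\ge1}\{g_t(e^\pi)-g_t(e)\}=0\quad\text{a.s.}$$

for every adjacent transposition $\pi$ of $\{1,\dots,n\}$. Telescoping extends this to all permutations. By (4.2), the terms with $t>n$ contribute $O(1)$ in $L_2$. For uniform $\pi$ we would get $s^\top\{\bar U_n(e^\pi)-\bar U_n(e)\}\to0$ in probability. This contradicts Lemma 4.2.

*Step 2.* We show that, for some $c_1>0$,

$$\|\sin(s^\top\zeta/2)\|_2\ge c_1|s|,\qquad|s|\le R. \tag{4.4}$$

Let $\mathbf X_t^0$ be the path with $e_1=e_2=0$. For $(e_1,e_2)$ in a bounded set and $t\ge3$, the $t$-th term of $\zeta$ is at most $Cr^t|\psi(e_t)|(1+|\mathbf X^0_{t-1}|)^C$. These bounds are almost surely summable. So, for almost all values of the other innovations, $\zeta$ is continuous in $(e_1,e_2)\in\mathbb R^2$. It vanishes when $e_1=e_2$.

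Since $f>0$, the relation $s^\top\zeta\in2\pi\mathbb Z$ a.s. would therefore force $s^\top\zeta=0$ a.s. By Step 1, the continuous function $\mathrm E\sin^2(s^\top\zeta/2)$ is positive for $s\ne0$. Near zero it equals $s^\top\mathrm E[\zeta\zeta^\top]s/4+o(|s|^2)$, and this matrix is positive definite. This proves (4.4).

*Step 3.* We may assume that $|u|$ exceeds a large constant. Put $s=u/\sqrt n$, $L=\lceil|u|\rceil$ and

$$\Xi=\sum_{t=1}^n(s^\top g_t^L+n^{-1/2}\lambda^\top\eta_t^L).$$

By (4.1), replacing the exponent by $i\Xi$ costs at most $C(|u|+|\lambda|)r^L$.

Form $N_L=\lfloor n/(2L+2)\rfloor\ge cn/L$ disjoint blocks of $2L+2$ consecutive indices. Let $\Xi_j$ be the change in $\Xi$ caused by swapping the two middle innovations of block $j$. Every summand affected by this swap depends only on that block. Hence the $\Xi_j$ are iid, and the effects of different swaps add.

Swaps preserve conditional expectations given $\mathcal O_n$. Averaging over all $2^{N_L}$ choices of swaps gives

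$$\mathrm E\big|\mathrm E[\exp(i\Xi)|\mathcal O_n]\big|\le\{\mathrm E|\cos(\Xi_1/2)|\}^{N_L}\le\exp\{-\tfrac12N_L\,\mathrm E\sin^2(\Xi_1/2)\}. \tag{4.5}$$

Now $\Xi_1$ is distributed as $s^\top\zeta^L+n^{-1/2}\lambda^\top\omega^L$, where $\zeta^L$ and $\omega^L$ are defined like $\zeta$ from $g^L$ and $\eta^L$. By (4.2) and dominated convergence, $\zeta^L\to\zeta$ in $L_2$ and $\|\omega^L\|_2\le C$. For large $|u|$, (4.4) gives

$$\|\sin(\Xi_1/2)\|_2\ge c_1|s|-|s|\,\|\zeta^L-\zeta\|_2-Cn^{-1/2}\ge c_1|s|/2.$$

So (4.5) is at most $\exp(-c|u|^2/L)$, and the lemma follows. □

Suppose that $T_n$ comes from an admissible array and that $(U_n,T_n,Z_n)$ has a centered Gaussian limit $(U,T,Z)$. Let $\phi$ be the density of $Z$. For continuous, compactly supported $H$, define

$$\nu_z(dx)=\frac{p_{U,Z}(0,z)}{\phi(z)}\mathrm P(T\in dx\mid U=0,Z=z),\qquad\bar H(z)=\iint H(g,x)\,dg\,\nu_z(dx).$$

The function $\bar H$ is bounded and continuous.

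**Proposition 4.1.** *In this setting, $n^{q/2}\mathrm EH(G_n,T_n)\to\mathrm E\bar H(Z)$. If $T_n=(D_n,S_n)$, then also*

$$n^{q/2}\mathrm E[H(G_n,T_n)\mid\mathcal O_n]-\bar H(Z_n)\to0\quad\text{in }L_1.$$

*Proof.* We prove the second assertion. The first follows in the same way with ordinary expectations.

Let $\varphi_n(u,\lambda)$ be the characteristic function of $(U_n,T_n)$ given $\mathcal O_n$, and let $\varphi(u,\lambda|z)$ be that of $(U,T)$ given $Z=z$. By Lemma 4.2 and (4.3), $\varphi_n(u,\lambda)-\varphi(u,\lambda|Z_n)\to0$ in $L_1$.

The function $k(g)=\prod_j\{\operatorname{sinc}^2(g_j)+\operatorname{sinc}^2(\sqrt2g_j)\}$ is positive and integrable. It equals $\int\exp(is^\top g)\hat k(s)\,ds$ for a continuous, compactly supported $\hat k$. Consider the random measures

$$n^{q/2}k(g)\,\mathrm P(G_n\in dg,T_n\in dx\mid\mathcal O_n)\quad\text{and}\quad k(g)\,dg\,\nu_{Z_n}(dx).$$

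Their Fourier transforms at $(a,\lambda)$ are

$$\int\hat k(u/\sqrt n-a)\varphi_n(u,\lambda)\,du\quad\text{and}\quad\hat k(-a)\int\varphi(u,\lambda|Z_n)\,du.$$

By Lemma 4.3 and dominated convergence, the difference tends to zero in $L_1$. In particular, the expected total masses are bounded.

By Fourier inversion, the integrals of any $C_c^\infty$ function against the two measures differ by $o(1)$ in $L_1$. Uniform approximation extends this to $H/k$. □

### 4.2 The density of the residuals

Let $0\le\chi\le1$ be continuous with compact support in $\mathbb R^q\times GL_q(\mathbb R)\times\mathbb R^q$. Define

$$H_\chi(g,D,S)=\chi(\tau,D,S)\frac{\det\Sigma}{|\det D|}\exp\big(-\tau^\top S-\tfrac12J\tau^\top\Sigma\tau\big),\qquad\tau=-D^{-1}g,$$

with $H_\chi=0$ for singular $D$. This function is continuous and compactly supported.

**Proposition 4.2.** *There are random vectors $\vartheta_n$ with $|\vartheta_n-\theta|\le Cn^{-1/2}$ such that, uniformly over Borel functions $0\le\varphi\le1$,*

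$$\mathrm E\varphi(\mathbf X_0,\hat e,\hat\theta)\ge n^{q/2}\mathrm E[\varphi(\mathbf X_0,e,\vartheta_n)H_\chi(G_n,D_n,S_n)]-o(1).$$

*Proof.* Condition on $\mathcal F_0$, so that $G_n,D_n,S_n$ are continuous functions of the innovation vector $y\in\mathbb R^n$. Let $\Phi(y,\vartheta)$ collect the first coordinates of $\mathbf x_1,\dots,\mathbf x_n$. It is the sample whose residuals at $\vartheta$ are $y$. Its derivative $\Phi_y$ is unit triangular.

Let $\Psi(x,\vartheta)$ be the left side of (2.1) for the sample $x$. Put

$$G(y,\vartheta)=\Psi(\Phi(y,\vartheta),\vartheta)=\sum_t\psi(y_t)\dot m(\mathbf x_{t-1};\vartheta),$$

$$Q(y,\vartheta)=\sum_t\log\frac{f(y_t+\Delta_t)}{f(y_t)},\qquad\Delta_t=m(\mathbf x_{t-1};\vartheta)-m(\mathbf x_{t-1};\theta).$$

The conditional density of the data at $\Phi(y,\vartheta)$ is $\exp\{Q(y,\vartheta)\}\prod_tf(y_t)$. Choose $R$ so that $|\tau|<R$ and $|D^{-1}|<R$ on the support of $\chi$, and write $\vartheta_\tau=\theta+\tau/\sqrt n$.

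*Step 1 (Expansions).* Let $\epsilon_n(y)$ be the supremum, over $|\tau|\le2R$ and $|\vartheta'-\theta|\le n^{-1/4}$, of

$$|n^{-1/2}G_\vartheta(y,\vartheta_\tau)-D_n|+|n^{-1}\Psi_\vartheta(\Phi(y,\vartheta_\tau),\vartheta')+\Sigma|+|Q(y,\vartheta_\tau)+\tau^\top S_n+\tfrac12J\tau^\top\Sigma\tau|.$$

We show that $\epsilon_n(e)=O_*(n^{-1/4})$, with moments taken unconditionally.

By Lemma 4.1, $G_\vartheta(e,\theta)=\sqrt nD_n+O_*(1)$. The second derivative of $G$ at $\theta$ is a martingale sum, and so is $O_*(\sqrt n)$. The supremum of the third derivative over $B$ is $O_*(n)$. Taylor's formula makes the first term $O_*(n^{-1/2})$.

The map $(\vartheta,\vartheta')\mapsto n^{-1}\Psi_\vartheta(\Phi(e,\vartheta),\vartheta')$ has Lipschitz constant $O_*(1)$. Its value at $(\theta,\theta)$ is

$$n^{-1}\sum_t\{-\psi'(e_t)w_{t-1}w_{t-1}^\top+\psi(e_t)\partial_\vartheta\dot m(\mathbf X_{t-1};\theta)\}=-\Sigma+O_*(n^{-1/2}).$$

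So the second term is $O_*(n^{-1/4})$.

At $\theta$ we have $\Delta_t=0$ and $\partial_\vartheta\Delta_t=w_{t-1}$. Hence $Q=0$, $Q_\vartheta=-\sqrt nS_n$ and

$$Q_{\vartheta\vartheta}=-\sum_t\{\ell'(e_t)w_{t-1}w_{t-1}^\top+\ell(e_t)\partial^2_\vartheta\Delta_t\}=-nJ\Sigma+O_*(\sqrt n).$$

The supremum of the third derivative of $Q$ is $O_*(n)$. So the last term is $O_*(n^{-1/2})$.

*Step 2 (Inverting the residual map).* Consider the open set

$$E_n=\{y:\epsilon_n(y)<n^{-1/8},\ H_\chi(G_n,D_n,S_n)>0\}.$$

For $y\in E_n$, the map $\tau\mapsto\tau-D_n^{-1}G(y,\vartheta_\tau)$ is $Rn^{-1/8}$-Lipschitz on $|\tau|\le2R$. It sends $0$ to $-D_n^{-1}G_n$, which has norm less than $R$. For large $n$ it has a unique fixed point, which is interior and equals $-D_n^{-1}G_n+O(n^{-1/8})$.

Let $\vartheta_n(y)$ be the corresponding root of $G(y,\cdot)$, and put $\vartheta_n=\theta$ off $E_n$. By the implicit function theorem, $\Lambda(y)=\Phi(y,\vartheta_n(y))$ is $C^1$ on $E_n$.

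The second term of $\epsilon_n$ shows that $\Psi(\Lambda(y),\cdot)$ is injective on the ball of radius $n^{-1/4}$ about $\theta$. So $\vartheta_n(y)$ is its only root there. Thus $\Lambda(y)$ determines $\vartheta_n(y)$ and then $y$, and $\Lambda$ is injective.

By (A3), with probability tending to one, $\hat\theta$ is a root of (2.1) in that ball. On this event, if the sample is $\Lambda(y)$, then $\hat\theta=\vartheta_n(y)$ and $\hat e=y$.

*Step 3 (Jacobian).* We have $G_y=\Psi_x\Phi_y$ and $G_\vartheta=\Psi_x\Phi_\vartheta+\Psi_\vartheta$. Therefore $\Lambda'=(I_n-\Phi_\vartheta G_\vartheta^{-1}\Psi_x)\Phi_y$. Sylvester's identity gives, uniformly on $E_n$,

$$|\det\Lambda'|=|\det(I_q-G_\vartheta^{-1}\Psi_x\Phi_\vartheta)|=\frac{|\det\Psi_\vartheta|}{|\det G_\vartheta|}=n^{q/2}\frac{\det\Sigma}{|\det D_n|}\{1+o(1)\}.$$

Change variables on $\Lambda(E_n)$ and remove the conditioning. We obtain

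$$\begin{aligned}\mathrm E\varphi(\mathbf X_0,\hat e,\hat\theta)+o(1)&\ge\mathrm E\big[1_{E_n}(e)\,\varphi(\mathbf X_0,e,\vartheta_n)\exp\{Q(e,\vartheta_n)\}\,|\det\Lambda'(e)|\big]\\&\ge\{1-o(1)\}\,n^{q/2}\mathrm E\big[1_{\{\epsilon_n<n^{-1/8}\}}\varphi(\mathbf X_0,e,\vartheta_n)H_\chi(G_n,D_n,S_n)\big].\end{aligned}$$

The indicator can be dropped, because its complement is negligible and $H_\chi$ is bounded. The factor $1-o(1)$ can be dropped, because the left side is bounded. □

**Lemma 4.4.** *If $\chi_j\uparrow1$, then $\bar H_{\chi_j}\uparrow\rho$ almost everywhere.*

*Proof.* The Gaussian vector $(U,D)$ is nondegenerate on the linear span in (A4). Given $U=0$, $D$ is thus nondegenerate on a space of matrices on which the determinant is a nonzero polynomial. Hence $\nu_z(\det D=0)=0$ for almost every $z$.

Substitute $g=-D\tau$ and use monotone convergence:

$$\phi(z)\lim_j\bar H_{\chi_j}(z)=\det\Sigma\int p_{U,Z}(0,z)\,\mathrm E\big[\exp(-\tau^\top S-\tfrac12J\tau^\top\Sigma\tau)\mid U=0,Z=z\big]\,d\tau.$$

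We have $\operatorname{Var}S=J\Sigma$, $\operatorname{Cov}(U,S)=\Sigma$ and $\operatorname{Cov}(Z,S)=\mathbf b\mu^\top/\sigma$. By Gaussian exponential tilting, the right side equals

$$\det\Sigma\int p_{U,Z}(\Sigma\tau,\ z+\mathbf b\mu^\top\tau/\sigma)\,d\tau.$$

This is the density of $Z-\xi\mathbf b$, where $\xi=\mu^\top\Sigma^{-1}U/\sigma$. By (4.3), $\xi=\kappa Z_1+\sqrt{\kappa(1-\kappa)}\,N$ with $N$ standard normal and independent of $Z$. Thus $\operatorname{Var}\xi=\operatorname{Cov}(\xi,Z_1)=\kappa$ and $\operatorname{Cov}(\xi,Z_2)=0$. It follows that $Z-\xi\mathbf b\sim N(0,\Gamma)$. □

### 4.3 Proofs of Theorem 2.1 and Corollary 2.1

*Proof of Theorem 2.1.* (a) For symmetric $A$, $1_A(e)$ is $\mathcal O_n$-measurable. Put $\rho_j=\bar H_{\chi_j}$. Propositions 4.1 and 4.2 give, uniformly in $A$,

$$\mathrm P(\hat e\in A)\ge\mathrm E[1_A(e)\rho_j(Z_n)]-o(1). \tag{4.6}$$

The function $(\rho\wedge c-\rho_j)_+$ is bounded and continuous. By Lemma 4.4, its expectation at $Z_n$ tends to zero as $n\to\infty$ and then $j\to\infty$. So (4.6) holds with $\rho\wedge c$ in place of $\rho_j$.

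Applying this to $A^c$ gives the upper bound, with error $1-\mathrm E[\rho(Z)\wedge c]=\mathrm E(\rho(Z)-c)_+$.

(b) For $c\ge1$,

$$\sup_A\mathrm E[1_A(e)\{1-\rho(Z_n)\wedge c\}]=\mathrm E(1-\rho(Z_n))_+\to\mathrm E(1-\rho(Z))_+.$$

The last quantity is the right side of (1.2). Letting $c\to\infty$ in (a) shows that it is the limit of $d_{TV}\{\operatorname{sort}(\hat e),\operatorname{sort}(e)\}$.

The Fourier transform of $K$ is nonzero near the origin, and an empirical characteristic function is entire. So a kernel estimate determines its sorted sample. The map from sorted samples to kernel estimates is continuous and injective, and therefore preserves $d_{TV}$.

(c) If $\kappa=0$, this was shown in (b). Otherwise let $\phi_\kappa$ be the $N(0,\kappa(1-\kappa))$ density. The density of $(e_t-s_n)_{t\le n}$ with respect to the iid law, evaluated at $e$, is

$$\int\prod_t\frac{f(e_t+\sigma a/\sqrt n)}{f(e_t)}\ \phi_\kappa\Big(a-\kappa n^{-1/2}\sum_t\psi_1(e_t+\sigma a/\sqrt n)\Big)\,da.$$

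By Taylor's formula, uniformly for $|a|\le j$, the integrand is

$$\frac{\phi(Z_n+a\mathbf b)}{\phi(Z_n)}\,\phi_\kappa\{a-\kappa(Z_{n1}+a)\}+o_p(1).$$

Let $\rho_j'(Z_n)$ be the integral of the leading term over $|a|\le j$. Then $\phi\rho_j'$ increases to the density of $Z-\xi\mathbf b$, that is, $\rho_j'\uparrow\rho$.

So (4.6) holds for the shifted sample with $\rho_j'\wedge j$ in place of $\rho_j$. Hence that sample also satisfies (a). The triangle inequality and $c\to\infty$ finish the proof. □

*Proof of Corollary 2.1.* The left side of (2.3) has covariance $O(\sqrt h)$ with $Z_n$. By Lindeberg's theorem, the two are asymptotically independent. Theorem 2.1(a), with $c\to\infty$, transfers (2.3).

By Theorem 2.1(c), there is a coupling under which $\hat f_n=f_n(\cdot+s_n)$ with probability tending to one. Here $s_n=O_p(n^{-1/2})$. Since $f$ is Lipschitz,

$$\sqrt{nh}\,\|(\mathrm Ef_n)(\cdot+s_n)-\mathrm Ef_n\|_\infty=O_p(\sqrt h).$$

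This transfers (2.4).

Also $f(u+s_n)/f(u)=1+O_p(n^{-1/2})$ uniformly on $[a,b]$. Fix a small $\epsilon>0$. With probability tending to one, and up to $o_p(1/l_n)$, the residual version of $M_n$ lies between the oracle maxima over $[a+\epsilon,b-\epsilon]$ and $[a-\epsilon,b+\epsilon]$. In the normalization of $[a,b]$, their limits are translates of (2.5) by $\log\{1\mp2\epsilon/(b-a)\}$. Let $\epsilon\to0$. □

### 4.4 Proof of Theorem 2.2

Fix $k\in\mathcal K$ and put $c_k=\mathrm E[k(e_0)\ell(e_0)]=\mathrm Ek'(e_0)$. By Taylor's formula, the log likelihood ratio of $(\tau,b)$ against $(0,0)$ is

$$\tau^\top S_n+bn^{-1/2}\sum_tk(e_t)-\tfrac12(J\tau^\top\Sigma\tau+2bc_k\mu^\top\tau+b^2)+o_p(1).$$

The experiment is thus locally asymptotically normal. The entry of the inverse information matrix for $b$ is $v_k=(1-\kappa c_k^2/J)^{-1}$.

Apply the local asymptotic minimax theorem (van der Vaart & Wellner, 1996, Theorem 3.11.5) with the loss $1\{|\cdot|>x\}$. For every estimator $\tilde b$ it gives

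$$\sup_{\mathcal T}\liminf_n\max_{(\tau,b)\in \mathcal T}\mathrm P_{\tau,b}(|\tilde b-b|>x)\ge\mathrm P(\sqrt{v_k}|N|>x).$$

Randomization is covered by adjoining an independent variable to the sample.

Take $\tilde b=n^{-1/2}\sum_tk(e_t(\tilde\theta))$, which is a measurable function of $\tilde f_n$. The same function of $f_n$ converges in law to $N(b,1)$ under $\mathrm P_{\tau,b}$. So the left side in the theorem is at least

$$\sup_x\{\mathrm P(\sqrt{v_k}|N|>x)-\mathrm P(|N|>x)\}=d_{TV}\{N(0,1),N(0,v_k)\}.$$

The function $\psi_2$ has unit norm and is orthogonal to $1$ and $u$. It is therefore an $L_2(f)$ limit of members of $\mathcal K$. Along such a sequence, $c_k^2/J\to\beta^2/(1+\beta^2)$, which gives the stated bound. □

### 4.5 Proof of Theorem 2.3

*Proof of (a).* Fix $l>0$. For $u\in\mathbb R$ and $\vartheta,\vartheta'\in B$ with $|\vartheta-\vartheta'|\le ln^{-\gamma}$, put

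$$d_t=K\{(e_t(\vartheta)-u)/h\}-K\{(e_t(\vartheta')-u)/h\}.$$

Let $\bar m_t=\sup_{\vartheta\in B}|\dot m(\mathbf X_{t-1};\vartheta)|=O_*(1)$. Since $K$ and $f$ are Lipschitz and $K$ has compact support,

$$|d_t|\le Cn^{\delta-\gamma}\bar m_t,\quad\mathrm P(d_t\ne0|\mathcal F_{t-1})\le Ch,\quad|\mathrm E[d_t|\mathcal F_{t-1}]|\le Chn^{-\gamma}\bar m_t.$$

Rosenthal's inequality for martingales and $\gamma\ge1/2$ yield

$$(nh)^{-1/2}\sum_td_t=O_*(n^{\delta-\gamma}+h^{1/2}),$$

with constants independent of $(u,\vartheta,\vartheta')$.

Outside a negligible event, $\max_t(|e_t|+\bar m_t)\le n$. The sum then vanishes for $|u|>Cn$ and is $Cn^3$-Lipschitz in $(u,\vartheta,\vartheta')$. An $n^{-4}$-net of the remaining index set has polynomial size. By a union bound, the supremum of the normalized sum is $O_p(n^{-c})$ for every $c<\min(\gamma-\delta,\delta/2)$. Since $l$ is arbitrary, (a) follows from Corollary 2.1. □

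*Proof of (b).* Here $h\le n^{-1/2}$. Fix $v_1,\dots,v_d\in\mathbb R^q$, and let $\hat Y_n$ have coordinates

$$\sqrt{nh}\{f_n(u_0,\hat\theta+hv_j)-\mathrm Ef_n(u_0)\}.$$

We first show that $\hat Y_n\xrightarrow{d}Y$, where $Y$ is centered Gaussian with

$$\operatorname{Cov}(Y_i,Y_j)=f(u_0)\,\mathrm E\int K(s-v_i^\top w_0)K(s-v_j^\top w_0)\,ds. \tag{4.7}$$

*Step 1 (Approximation).* The sample equals $\Phi(\hat e,\hat\theta)$, so $\hat Y_n=\mathcal Y_n(\mathbf X_0,\hat e,\hat\theta)$ for a Borel map $\mathcal Y_n$. With $\vartheta_n$ from Proposition 4.2, the $j$-th coordinate of $\mathcal Y_n(\mathbf X_0,e,\vartheta_n)$ is

$$(nh)^{-1/2}\sum_t\big[K\{(e_t-u_0)/h-a_{tj}\}-h\,\mathrm Ef_n(u_0)\big],$$

where, by Lemma 4.1(a),

$$a_{tj}=\int_0^1v_j^\top\dot m(\mathbf x_{t-1}(e,\vartheta_n);\vartheta_n+shv_j)\,ds=v_j^\top w_{t-1}+O_*(n^{-1/2}).$$

Define

$$K_{tj}=K\{(e_t-u_0)/h-v_j^\top w_{t-1}\},\quad\eta_{tj}=h^{-1/2}(K_{tj}-\mathrm E[K_{tj}|\mathcal F_{t-1}]),\quad Y_n=n^{-1/2}\sum_t\eta_t.$$

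Outside a negligible event, all $|w_{t-1}|\le n^{0.1}$ and all $|a_{tj}-v_j^\top w_{t-1}|\le n^{-0.4}$. Only indices with $|e_t-u_0|\le Chn^{0.1}$ then give nonzero kernel values. By Bernstein's inequality there are at most $Cn^{1.1}h$ of them, again outside a negligible event.

Replacing $a_{tj}$ by $v_j^\top w_{t-1}$ thus costs at most $Ch^{1/2}n^{0.2}$. Changing the centering costs at most $Ch^{3/2}n^{0.6}$, because $|\mathrm E[K_{tj}|\mathcal F_{t-1}]-h\mathrm Ef_n(u_0)|\le Ch^2|w_{t-1}|$. Hence, outside a negligible event,

$$|\mathcal Y_n(\mathbf X_0,e,\vartheta_n)-Y_n|\le Cn^{-0.05}. \tag{4.8}$$

*Step 2 (Limit law).* We have $\int|K(s-a)-K(s-a')|^2ds\le C|a-a'|^2$. So replacing $w_{t-1}$ by $w_{t-1}^{L-1}$ changes $\eta_t$ by $O(r^L)$ in $L_2$, and $\eta_t$ is admissible.

By the ergodic theorem, the averaged conditional covariances of $\eta_t$ converge to (4.7). Its conditional covariances with the summands of $U_n,D_n,S_n,Z_n$ are $O_*(\sqrt h)$. Also $|\eta_t|\le Ch^{-1/2}=o(\sqrt n)$. By the martingale central limit theorem, $Y_n$ converges jointly with these sums to $Y$, independent of $(U,D,S,Z)$.

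Let $0\le\varphi\le1$ be continuous with compact support. Proposition 4.2, (4.8) and Proposition 4.1 with $T_n=(D_n,S_n,Y_n)$ give

$$\liminf_n\mathrm E\varphi(\hat Y_n)\ge\lim_nn^{q/2}\mathrm E[\varphi(Y_n)H_\chi(G_n,D_n,S_n)]=\mathrm E\varphi(Y)\,\mathrm E\bar H_\chi(Z).$$

By Lemma 4.4, the last factor tends to one as $\chi\uparrow1$. Hence $\liminf_n\mathrm P(\hat Y_n\in O)\ge\mathrm P(Y\in O)$ for every open set $O$, and $\hat Y_n\xrightarrow{d}Y$.

*Step 3 (The estimator).* Take $v_j=jRv$ for a unit vector $v$. As $R\to\infty$, the off-diagonal correlations in (4.7) tend to $\mathrm P(v^\top w_0=0)$, which is less than one by (A4). The maximum of $d$ normal variables with this common correlation tends to infinity in probability as $d\to\infty$. Choose $d$ and then $R$ so that $\mathrm P(\max_jY_j>x)\ge1-\epsilon$.

Let $\tilde\theta$ be the first maximizer of $f_n(u_0,\cdot)$ among $\hat\theta+hv_1,\dots,\hat\theta+hv_d$. If one of these points lies outside $\Theta$, an event of vanishing probability, put $\tilde\theta=\hat\theta$. Then $|\tilde\theta-\hat\theta|\le dRh$, and Step 2 gives the conclusion. □
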